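# Two Layers or Logarithmically Many: Neural Networks on Hierarchically Clustered Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlations among input features can make a high-dimensional problem easy for a shallow network. We ask which correlations a shallow network can use, and how much depth the others require. The target depends on a few latent variables, each of which generates a cluster of features through a noisy tree. We consider networks of any width, with Lipschitz activations and bounded layer norms, whose depth is $o(\log d)$ in the number $d$ of features. We determine their best asymptotic risk exactly: it is the error of the optimal predictor given the Kesten–Stigum martingale limits of the trees. Two layers attain this risk, and SGD reaches it in polynomial time. Any smaller risk requires depth $\Omega(\log d)$, and depth $O(\log d)$ attains the Bayes risk. Below the Kesten–Stigum bound, two-layer networks fail even with weights of size $\exp(d^c)$. None of the lower bounds uses a complexity assumption.

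## 1 Introduction

The features of natural data are often redundant measurements of a few hidden factors. Cornacchia and Massoulié [CM26] showed that shallow networks can profit from this. In their model the features form clusters, and each feature is a noisy copy of the latent variable of its cluster. When the signal is strong, a two-layer network trained by layerwise SGD learns any function of the latent variables. Its first layer pools each cluster, and its second layer fits the target.

Clusters, however, often split into subclusters, which split again. The standard model of this situation is the broadcast process on a tree, which Mossel [Mos16] proposed as a setting in which to prove that depth is useful. Pooling can now lose information. The optimal predictor, belief propagation, instead applies one nonlinear step per level of the hierarchy.

It is natural to expect that a network needs a comparable number of layers. For general channels, this is known for polynomial activations below the Kesten–Stigum bound, through the degree lower bound of Huang and Mossel [HM25]. They point to activations such as ReLU as the difficult remaining case. Some control of the weights is unavoidable there, because constant-depth ReLU networks with polynomial weights simulate threshold circuits, for which strong lower bounds are a long-standing open problem.

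We resolve the question for networks whose layers have bounded norm in the scaling used for feature learning at large width. The answer is a dichotomy. Up to an explicit level of accuracy, two layers suffice. Beyond it, the necessary and sufficient depth is $\Theta(\log d)$, whatever the width. The result holds on both sides of the Kesten–Stigum bound. The proof constructs a second input that has lost the extra information about the label, but on which every linear statistic takes almost the same value.

## 2 Related Work

**Learning from Correlated Features.** Input structure helps gradient descent in the hidden manifold model [GMKZ20], under spiked covariances [MWSE23], and with clustered features [CM26]. Cagnetta et al. [CPT+24] introduced the Random Hierarchy Model and conjectured that it separates deep from shallow networks. Ren et al. [RDKL26] proved that deep networks learn it. Mei [Mei24] showed that deep networks approximate belief propagation. Our deep construction follows that idea and keeps track of the layer norms.

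**Complexity of Inference on Trees.** Consider a $b$-ary tree whose channel has second eigenvalue of modulus $\lambda$. Counting the symbols at the leaves gives information about the root when $b\lambda^2>1$, and none in the limit when $b\lambda^2<1$ [KS66, MP03]. Reconstruction can nevertheless be possible below this bound [Mos01, Sly11].

Lower bounds are known for algorithms that are restricted by definition to summary statistics [Mos16], and for bounded-memory message passing [JKLM19]. Moitra, Mossel and Sandon [MMS20] exhibited a channel for which reconstruction is $\mathsf{NC}^1$-hard, which gives a conditional depth bound. Extending [KM22], Huang and Mossel [HM25] showed that polynomials of degree $d^c$ fail whenever $b\lambda^2<1$. Our main theorem does not use their result, allows any Lipschitz activation, and identifies the exact risk above the bound too.

**Depth Separation.** Classical separations use targets designed for the purpose [ES16, Tel16], as does the recent hierarchy of [Saf26]. Ren, Wang and Lee [RWL26] separate constant from logarithmic depth on deep quadratic functions, for regular activations and spectrally bounded weights. Their class of networks and ours are incomparable. Barriers to lower bounds for networks with polynomial weights are studied in [VS20].

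Our method is related to noise-sensitivity arguments [BKS99]. Couplings whose displacement is small in every direction also underlie the subspace robust Wasserstein distance of [PC19].

## 3 Summary of Results

There are $N$ latent variables, and the label is a function of them. Each latent variable sits at the root of a $b$-ary tree. Every vertex passes a noisy copy of its symbol to each child, and the $d$ leaves are the features.

The *census* of a subcluster is the empirical distribution of its symbols. After rescaling, the slowly mixing components of a census converge as the tree grows. We write $R_{\rm KS}$ for the least squared error attainable from these limits, taken over all subclusters. It satisfies
$$R_{\rm Bayes}\le R_{\rm KS}\le \operatorname{Var}(y).$$

**Informal Theorem 1.** *Two-layer networks attain the risk $R_{\rm KS}$. No network with bounded layer norms and depth $o(\log d)$ does better. Networks with bounded layer norms and depth $O(\log d)$ attain $R_{\rm Bayes}$.*

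**Example 1 (Symmetric channel).** A child copies its parent with probability $\lambda$, and is otherwise uniform on $q$ symbols. With $q=2$ and a single level, this is the homogeneous binary symmetric cluster model of [CM26]. If $b\lambda^2<1$, then $R_{\rm KS}=\operatorname{Var}(y)$. For every $q\ge5$ and $b\geq 2$, the root can be reconstructed for an interval of such $\lambda$ [Sly11]. In that interval, beating a constant predictor of the root takes depth $\Theta(\log d)$.

**Example 2 (Two attributes).** Let each symbol have two independently transmitted coordinates. The first uses a binary symmetric channel above the Kesten–Stigum bound, and the second uses a channel from the interval in Example 1. Let the label be a sum of nonconstant functions of the two coordinates of the root. Then $R_{\rm Bayes}<R_{\rm KS}<\operatorname{Var}(y)$. Two layers give a useful predictor, and the next improvement comes only at logarithmic depth.

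Section 5 gives two further results below the Kesten–Stigum bound. One covers two-layer networks with very large weights. The other covers production rules such as those of the Random Hierarchy Model.

## 4 Setting and Formal Result

**Data Model.** Fix $N\ge1$, $b,q\ge2$, a stochastic matrix $M$ on $[q]$ with stationary law $\pi$, and a target $f:[q]^N\to\mathbb R$. Constants $c,C>0$ depend only on these objects and may change from line to line.

**Definition 1 (Hierarchically Clustered Features).** Take $N$ infinite $b$-ary trees, with root symbols $s\sim\pi^{\otimes N}$. Given the symbol $X_u$ of a vertex, its children receive independent symbols with law $M(X_u,\cdot)$. We call the $d=Nb^L$ vertices at depth $L\geq1$ the leaves. The input $x\in\mathbb R^{qd}$ lists the one-hot encodings of their symbols, in a fixed order unknown to the learner. The label is $y=f(s)$.

**Assumption 1.** (a) All entries of $M$ are at least some $\varepsilon>0$. (b) No eigenvalue of $M$ has modulus exactly $b^{-1/2}$.

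Write $R(F)=\mathbb E(y-F(x))^2$ and $\operatorname{mmse}(y\mid\omega)=\mathbb E\operatorname{Var}(y\mid \omega)$. By the Markov property, $\operatorname{mmse}(y\mid x)$ increases with $L$. Its limit is $R_{\rm Bayes}$.

The space $V=\{\varphi\in\mathbb R^q:\pi\cdot\varphi=0\}$ is invariant under $M$. It splits into invariant subspaces $V_+\oplus V_-$, on which the eigenvalues have modulus above and below $b^{-1/2}$ respectively. Let $\nu_{v,t}\in\mathbb R^q$ be the empirical distribution of the symbols $t$ levels below $v$. The Kesten–Stigum martingale of $v$ is
$$Z_{v,t}(\psi)=\nu_{v,t}\cdot M^{-t}\psi,\qquad \psi\in V_+ .$$
We regard it as a vector by fixing an orthonormal basis of $V_+$. It converges to a limit $Z_v$ (Lemma 3), and we define
$$R_{\rm KS}=\operatorname{mmse}\big(y\mid (Z_v)_{\text{all vertices }v}\big).$$
If $V_+=\{0\}$, then $R_{\rm KS}=\operatorname{Var}(y)$. Otherwise $R_{\rm KS}<\operatorname{Var}(y)$ for suitable $f$, because $\mathbb E[Z_v(\psi)\mid X_v]=\psi(X_v)$.

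**Architecture.** A network of depth $\ell$ computes
$$z_0=x,\qquad z_i=\sigma(W_iz_{i-1}+\beta_i)\in\mathbb R^{n_i}\quad(1\le i<\ell),\qquad F(x)=W_\ell z_{\ell-1}+\beta_\ell,$$
where $\sigma$ is 1-Lipschitz and $n_\ell=1$. It is *$B$-bounded* if
$$\frac1{n_1}\operatorname{Tr}\operatorname{Cov}(W_1x)\le B^2,\qquad \|W_i\|_{\rm op}\le B\sqrt{n_i/n_{i-1}}\quad(2\le i\le \ell).\tag{1}$$
Widths and biases are unrestricted. The first condition allows any linear statistics of the input, once they are standardized. The second is the spectral scaling for feature learning of [YSB23].

The lower bound uses only the following quantity, which is defined for any predictor.

**Definition 2 (Gain).** $\Gamma(F)$ is the infimum of $(\operatorname{Tr}\operatorname{Cov}(Wx))^{1/2}$ over all matrices $W$ such that $|F(x)-F(x')|\le\|W(x-x')\|_2$ for all inputs $x,x'$.

Taking $W=B^{\ell-1}W_1/\sqrt{n_1}$ shows that a $B$-bounded network has $\Gamma(F)\le B^\ell$.

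**Algorithm.** The lower bounds hold however the network is trained. For the learning guarantee we use
$$\operatorname{NN}(x;a)=\sum_{j=1}^n a_j\operatorname{ReLU}(g_j\cdot\bar x),\qquad \bar x=(x,1),$$
with independent standard Gaussian vectors $g_j$. We train $a$ from zero by online SGD on the square loss, project onto the unit ball after each step, and output the average iterate.

**Main Result.**

**Theorem 1.** *Under Assumption 1 there are constants $c,C>0$ and $B_0\ge2$ for which the following hold.*

*(a) For every $L$ and every predictor $F$,*
$$R(F)\ \ge\ R_{\rm KS}-C\,d^{-c}\,\Gamma(F).$$

*(b) For every $\delta>0$ there are $n$ and $B$, independent of $d$, such that for all large $L$ some $B$-bounded two-layer ReLU network of width $n$ has risk at most $R_{\rm KS}+\delta$.*

*(c) For every $\delta>0$ and all large $L$, the algorithm above reaches expected risk at most $R_{\rm KS}+\delta$, with probability at least $1-\delta$ over the initialization. Its width, number of samples and inverse step size are $d^{O_\delta(1)}$.*

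*(d) For every $L$, some $B_0$-bounded ReLU network of depth $L+2$ and width $d^{O(1)}$ has risk at most $R_{\rm Bayes}+1/d$.*

Since $\Gamma(F)\le B^\ell$ and $L=\Theta(\log d)$, the dichotomy follows.

**Corollary 1.** *Fix a target risk $r$ and let $d\to\infty$. If $r>R_{\rm KS}$, two layers of bounded width and norm attain it. If $R_{\rm Bayes}<r<R_{\rm KS}$, then for every fixed $B\ge B_0$ the least depth of a $B$-bounded network that attains it is $\Theta(\log d)$.*

The proof also bounds what each layer can contribute. This statement includes the critical case.

**Proposition 1.** *Under Assumption 1(a) there is $\rho<1$ such that, for every $0\le k<L$ and every $F$,*
$$R(F)\ge\operatorname{mmse}\big(y\mid(\nu_{v,L-k})_{v\text{ at depth }k}\big)-C\rho^k\,\Gamma(F).$$

Thus, up to an error $\delta$, a $B$-bounded network of depth $\ell$ does no better than the best predictor that pools each subcluster at depth $O(\ell\log B+\log(1/\delta))$. The restriction to summary statistics, a form of which defines shallowness in [Mos16], is here a consequence of the architecture.

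**Remark 1.** After the first linear map, one may use any blocks that are $B$-Lipschitz for the root-mean-square norm, including residual and convolutional blocks. The gain is also at most the path norm [NTS15] in which each first-layer unit is weighted by its standard deviation. Indeed, let $\tau_j$ be that deviation and let $p_j$ be the total absolute weight of the paths from unit $j$ to the output. Then apply $(\sum_j p_j|t_j|)^2\le(\sum_j p_j\tau_j)(\sum_j p_jt_j^2/\tau_j)$ to the changes $t_j$ in the preactivations.

**Remark 2.** Part (a) and Proposition 1 hold with the same constants if the leaves emit arbitrary square-integrable vectors, independently given their own symbols. This includes the features $x_j=X_j\xi_j$ of [CM26]. The one change needed is noted in the proof of Lemma 1.

### 4.1 Proof Outline for Theorem 1

Cut the trees at depth $k$, a small multiple of $L$, and reveal a summary $\omega_v$ of each subcluster below the cut. Given the summaries, draw the latent variables afresh and couple the old and new processes from the top down. A vertex on the cut changes its symbol with probability exponentially small in $k$. Resample the subclusters whose top symbol changed, keeping their summaries. The new input $x'$ says nothing about $y$ beyond what $\omega$ says.

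Consider the change in a linear statistic. Its fluctuating part is small, because few subclusters are resampled and they are resampled independently. The danger is a drift that adds up across subclusters. By symmetry, the drift depends only on the conditional mean of the census, so it vanishes if $\omega_v$ is the census. This proves Proposition 1.

For part (a) we take $\omega_v$ to be a slightly blurred copy of $Z_v$. This nearly fixes the $V_+$ component of the census. The $V_-$ component is created near the leaves, whereas the blurred $Z_v$ is essentially determined far above them. Its conditional mean is therefore negligible.

For parts (b) and (c), finitely many $Z_v$ nearly attain $R_{\rm KS}$, and each is a limit of linear statistics. Part (d) implements belief propagation. The full proof is in Appendix A.

## 5 Special Case: Below the Kesten–Stigum Bound

Let $\lambda$ be the spectral radius of $M$ on $V$. When $b\lambda^2<1$, the norm restriction can be almost entirely removed for two layers.

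**Theorem 2.** *Suppose that Assumption 1(a) holds and $b\lambda^2<1$. There are $c,C>0$ such that every network $F(x)=\sum_ja_j\sigma(w_j\cdot x+\beta_j)$, with $\sigma$ 1-Lipschitz and $\sum_j|a_j|\|w_j\|_1\le\exp(d^c)$, satisfies*
$$R(F)\ge\operatorname{Var}(y)-Cd^{-c}.$$

Together with Theorem 1(c), this makes the Kesten–Stigum bound a sharp threshold for two-layer networks. Above it, some function of the latent variables is weakly learned in polynomial time. Below it, none can be weakly approximated with polynomial size and weights.

In this regime the depth bound needs neither positivity nor independent children. Let each vertex $u$ draw the tuple of its children's symbols from an arbitrary *production rule* $Q_u(X_u,\cdot)$ on $[q]^b$. Let $M_{u,i}$ be the resulting transition matrix from $u$ to its $i$-th child. The law of $s$ may be arbitrary.

**Assumption 2.** There are $\kappa<1$ and a norm $|\cdot|$ on $\mathbb R^q$ modulo constants whose operator norm satisfies $\sum_{i=1}^b\|M_{u,i}\|^2\le\kappa$ for every $u$.

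**Theorem 3.** *Under Assumption 2 there are $c,C>0$, independent of $L$, such that whenever $|F(x)-F(x')|\le\|W(x-x')\|_2$ for all inputs,*
$$R(F)\ge\operatorname{Var}(y)-Cd^{-c}\|W\|_F .$$
*In particular, replace the first condition in (1) by $\|W_1\|_F^2\le B^2n_1$, with $B\geq2$. Then beating the constant predictor by a fixed amount requires depth $\Omega(\log d/\log B)$.*

Assumption 2 holds for every channel with $b\lambda^2<1$, because a norm can be chosen to bring an operator norm arbitrarily close to the spectral radius.

It also covers typical rules of the Random Hierarchy Model with many synonyms. There, each symbol receives $m$ random tuples, and no tuple is used twice. If $U$ is the uniform channel, then $\mathbb E\sum_i\|M_{u,i}-U\|_F^2\le bq/m$. A random rule therefore satisfies Assumption 2, with the Euclidean norm and $\kappa=1/2$, with probability at least $1-2bq/m$. When every level uses such a rule, depth $\Omega(L)$ is necessary at bounded norm. Depth $O(L)$ gives zero risk, by one table lookup per level.

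## 6 Conclusion

On hierarchically clustered features, networks with bounded layer norms can use exactly the information in the Kesten–Stigum limits until their depth becomes logarithmic. Two layers extract this information, and logarithmic depth extracts the rest.

Three questions remain. First, we do not determine the limiting risk when an eigenvalue is exactly critical. Second, our deep network is constructed rather than trained, and our SGD guarantee is polynomial in $d$ rather than dimension-free. Third, extending the lower bound to all polynomial weights at every constant depth would require new lower bounds for threshold circuits.

## References

- [Bar93] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- [BKS99] I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS*, 1999.
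- [CM26] E. Cornacchia, L. Massoulié. Learning with shallow neural networks on cluster-structured features. arXiv:2605.14927.
- [CPT+24] F. Cagnetta, L. Petrini, U. Tomasini, A. Favero, M. Wyart. How deep neural networks learn compositional data: the random hierarchy model. *Phys. Rev. X*, 2024.
- [Dan17] A. Daniely. SGD learns the conjugate kernel class of the network. *NeurIPS*, 2017.
- [ES16] R. Eldan, O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- [GMKZ20] S. Goldt, M. Mézard, F. Krzakala, L. Zdeborová. Modeling the influence of data structure on learning in neural networks: the hidden manifold model. *Phys. Rev. X*, 2020.
- [HM25] H. Huang, E. Mossel. Optimal low degree hardness for broadcasting on trees. arXiv:2502.04861.
- [Hor91] K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 1991.
- [JKLM19] V. Jain, F. Koehler, J. Liu, E. Mossel. Accuracy-memory tradeoffs and phase transitions in belief propagation. *COLT*, 2019.
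- [KM22] F. Koehler, E. Mossel. Reconstruction on trees and low-degree polynomials. *NeurIPS*, 2022.
- [KS66] H. Kesten, B. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.
- [Mei24] S. Mei. U-Nets as belief propagation. arXiv:2404.18444.
- [MMS20] A. Moitra, E. Mossel, C. Sandon. Parallels between phase transitions and circuit complexity? *COLT*, 2020.
- [Mos01] E. Mossel. Reconstruction on trees: beating the second eigenvalue. *Ann. Appl. Probab.*, 2001.
- [Mos16] E. Mossel. Deep learning and hierarchal generative models. arXiv:1612.09057.
- [MP03] E. Mossel, Y. Peres. Information flow on trees. *Ann. Appl. Probab.*, 2003.
- [MWSE23] A. Mousavi-Hosseini, D. Wu, T. Suzuki, M. Erdogdu. Gradient-based feature learning under structured data. *NeurIPS*, 2023.
- [NTS15] B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
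- [PC19] F.-P. Paty, M. Cuturi. Subspace robust Wasserstein distances. *ICML*, 2019.
- [RDKL26] Y. Ren, Y. Dandi, F. Krzakala, J. D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756.
- [RWL26] Y. Ren, Z. Wang, J. D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200.
- [Saf26] I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.
- [SB14] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- [Sly11] A. Sly. Reconstruction for the Potts model. *Ann. Probab.*, 2011.
- [Tel16] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- [VS20] G. Vardi, O. Shamir. Neural networks with small weights and depth-separation barriers. *NeurIPS*, 2020.
- [YSB23] G. Yang, J. Simon, J. Bernstein. A spectral condition for feature learning. arXiv:2310.17813.

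## A Proof of Theorem 1

Vector norms $\|\cdot\|$ are Euclidean.

### A.1 The lower bound

Fix $0\le k<L$ and put $h=L-k$. In this subsection $v$ ranges over the vertices at depth $k$, and $x_v$ is the part of $x$ below $v$.

A *summary* $\omega_v$ is a random vector computed from the symbols strictly below $v$ and from private randomness. We require the rule to be the same for every $v$ and invariant under automorphisms of the subtree of $v$. Write $\omega=(\omega_v)_v$ and define
$$\mu_v(a)=\mathbb E[\nu_{v,h}\mid X_v=a,\omega_v],\qquad |\varphi|_h^2=\mathbb E\operatorname{Var}(\nu_{v,h}\cdot\varphi\mid X_v),$$
$$\eta_v=\max_{a,a'}\ \sup_{\varphi\in V,\ |\varphi|_h\le1}\ (\mu_v(a)-\mu_v(a'))\cdot\varphi,\qquad \eta=\mathbb E\eta_v .$$
By stationarity, $|\cdot|_h$ and $\eta$ do not depend on $v$.

**Lemma 1 (Resampling).** *Under Assumption 1(a) there is $\rho<1$ such that, for every choice of summaries and every $F$,*
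$$R(F)\ge\operatorname{mmse}(y\mid\omega)-C\,(\rho^k+b^k\eta)\,\Gamma(F).$$

*Proof.* **Step 1: conditioning.** Let $u$ have depth at most $k$. Given $X_u=a$, the law of the summaries in the subtree of $u$ is a mixture over the symbols of the children of $u$. The components do not depend on $a$, and the weights lie in $[\varepsilon^b,1]$. Hence the likelihood $\mathcal L_u(a)$ of these summaries satisfies $\mathcal L_u(a)\ge\varepsilon^b\mathcal L_u(a')$ for all $a,a'$.

Given $\omega$, the symbols at depths $0,\dots,k$ still form a Markov process with conditionally independent children. The transition probability from $a$ to the symbol $a'$ at $u$ is proportional to $M(a,a')\mathcal L_u(a')$, so it is at least $\varepsilon^{b+1}$. Likewise $\mathbb P(X_v=a\mid\omega_v)\ge\varepsilon^{b+1}$. Therefore, for every function $H\ge0$,
$$\mathbb E\max_aH(a,\omega_v)\le C\,\mathbb EH(X_v,\omega_v).\tag{2}$$

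**Step 2: the coupling.** Draw $\omega$, and then draw $s$ and $s'$ independently from the posterior of the roots. From them, run two copies $X,X'$ of the conditional process down to depth $k$. Use a maximal coupling on each edge, independently across edges. Copies that agree at a vertex agree at its children. Copies that disagree at a vertex agree at a given child with probability at least $\varepsilon^{b+1}$. With $\rho^2=1-\varepsilon^{b+1}$, we get
$$\mathbb P(X_v\ne X_v'\mid\omega)\le\rho^{2k}.\tag{3}$$

Let $\mathcal G$ be generated by everything drawn so far. Independently for each $v$, draw $x_v$ from its law given $(X_v,\omega_v)$. Set $x_v'=x_v$ if $X_v'=X_v$. Otherwise draw $x'_v$ independently from the law given $(X'_v,\omega_v)$.

Given $(\omega,s,s')$, the input $x$ has the model's law conditioned on $(\omega,s)$, and $x'$ has its law conditioned on $(\omega,s')$. So $(s,\omega,x)$ has the correct distribution, and $x'$ is independent of $s$ given $\omega$.

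**Step 3: fluctuations.** Let $W$ be admissible in Definition 2, and put $\Gamma_W^2=\operatorname{Tr}\operatorname{Cov}(Wx)$. For a row $w$ of $W$, write $w\cdot x=\sum_vT_v$ with $T_v=w_v\cdot x_v$. The $T_v$ are independent given the symbols at depth $k$, so
$$\sum_v\mathbb E\operatorname{Var}(T_v\mid X_v)\le\operatorname{Var}(w\cdot x).\tag{4}$$
By construction,
$$\operatorname{Var}\big(w\cdot(x-x')\mid\mathcal G\big)\le2\sum_v\mathbf 1\{X_v\ne X_v'\}\max_a\operatorname{Var}(T_v\mid X_v=a,\omega_v).$$
Take expectations and apply (3), then (2). Dropping $\omega_v$ from the conditioning only increases the expected variance, so (4) bounds the result by $C\rho^{2k}\operatorname{Var}(w\cdot x)$. Put $\Delta=\mathbb E[x-x'\mid\mathcal G]$. Summing over the rows gives
$$\mathbb E\|W(x-x'-\Delta)\|\le C\rho^k\Gamma_W.\tag{5}$$

**Step 4: drift.** Write $\Delta=\sum_v\Delta_v$, where $\Delta_v$ is supported on the coordinates below $v$. Automorphisms act transitively on the leaves below $v$. Given $X_v=a$ and $\omega_v$, each of these leaves therefore has law $\mu_v(a)$. Let $w_j\in\mathbb R^q$ be the weights of leaf $j$, and put $\varphi=\sum_{j\text{ below }v}w_j$. Then
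$$w\cdot\Delta_v=(\mu_v(X_v)-\mu_v(X'_v))\cdot\varphi .$$
The variable $\nu_{v,h}\cdot\varphi$ is the average of the images of $T_v$ under automorphisms. Convexity of the variance and (4) give
$$|\varphi|_h^2\le\mathbb E\operatorname{Var}(T_v\mid X_v)\le\operatorname{Var}(w\cdot x).$$
(For Remark 2, replace $w_j$ here by $a\mapsto\mathbb E[w_j\cdot x_j\mid X_j=a]$. This preserves the drift and decreases the variance.)

Adding a constant to $\varphi$ changes neither display, so we may take $\varphi\in V$. Thus $(w\cdot\Delta_v)^2\le\eta_v^2\operatorname{Var}(w\cdot x)$. Summing over the rows gives $\|W\Delta_v\|\le\eta_v\Gamma_W$, and hence
$$\mathbb E\|W\Delta\|\le Nb^k\eta\,\Gamma_W.\tag{6}$$

**Step 5: the risk.** Let $\hat y=\mathbb E[y\mid\omega]$. By Step 2, $\mathbb E[(y-\hat y)F(x')]=0$. Expanding the square around $\hat y$ gives
$$R(F)\ge\operatorname{mmse}(y\mid\omega)-2\,\mathbb E\big[(y-\hat y)(F(x)-F(x'))\big]\ge\operatorname{mmse}(y\mid\omega)-4\|f\|_\infty\mathbb E\|W(x-x')\|.$$
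Insert (5) and (6), and take the infimum over $W$. ∎

*Proof of Proposition 1.* Take $\omega_v=\nu_{v,h}$. Then $\mu_v(a)=\omega_v$ for every $a$, so $\eta=0$. ∎

Let $\gamma<1$ be the constant of Lemma 3.

**Lemma 2 (Drift).** *Under Assumption 1, let $\omega_v=Z_v+\tau G_v$, where $\tau=\gamma^{h/4}$ and the $G_v$ are independent standard Gaussian vectors. Then $\eta\le C\gamma^{h/4}$.*

*Proof.* By positivity, every $\varphi\in V$ has variance at least $c\|\varphi\|^2$ under each row of $M$. Decompose $\operatorname{Var}(\nu_{v,h}\cdot\varphi\mid X_v)$ into the contributions of the $h$ levels below $v$. The last level contributes at least $cb^{-h}\|\varphi\|^2$. The first contributes at least $cb^{-1}\|M^{h-1}\varphi\|^2$. So $|\varphi|_h\le1$ implies $\|\varphi\|\le Cb^{h/2}$ and $\|M^h\varphi\|\le C$.

Write $\varphi=\varphi_++\varphi_-$ with $\varphi_\pm\in V_\pm$. The projections onto $V_\pm$ commute with $M$, so $\psi=M^h\varphi_+$ and $\chi=b^{-h/2}\varphi_-$ have norm at most $C$. Let $Y$ be the restriction of the linear form $b^{h/2}\nu_{v,h}$ to $V_-$. Then
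$$\nu_{v,h}\cdot\varphi=Z_{v,h}(\psi)+Y(\chi).$$
Subtracting $\omega_v$ from $Z_{v,h}$ does not change the differences that define $\eta_v$. By the triangle inequality and (2),
$$\eta\le C\,\mathbb E\|Z_{v,h}-\omega_v\|+C\,\mathbb E\big\|\mathbb E[Y\mid X_v,\omega_v]\big\|.$$
The first term is at most $C(\gamma^h+\tau)$, by Lemma 3(i).

For the second, fix a unit vector $\chi\in V_-$, and let $g(X_v,\omega_v)$ be the sign of $\mathbb E[Y(\chi)\mid X_v,\omega_v]$. The function $\bar g(a,z)=\mathbb E\,g(a,z+\tau G_v)$ is bounded by 1 and is $1/\tau$-Lipschitz in $z$. With $t=\lfloor h/2\rfloor$,
$$\mathbb E\big|\mathbb E[Y(\chi)\mid X_v,\omega_v]\big|=\mathbb E[Y(\chi)\bar g(X_v,Z_v)]\le\mathbb E[Y(\chi)\bar g(X_v,Z_{v,t})]+\frac{\|Y(\chi)\|_{L^2}\|Z_v-Z_{v,t}\|_{L^2}}{\tau}.$$
The variable $\bar g(X_v,Z_{v,t})$ depends only on $X_v$ and the first $t$ levels below $v$. Lemma 3 therefore bounds the right side by $C\gamma^{h-t}+C\gamma^t/\tau\le C\gamma^{h/4}$. Summing over an orthonormal basis of $V_-$ finishes the proof. ∎

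*Proof of part (a).* The summaries of Lemma 2 are functions of the $Z_v$ and of independent noise, so $\operatorname{mmse}(y\mid\omega)\ge R_{\rm KS}$. Choose $\alpha\in(0,1)$ with $b^\alpha\gamma^{(1-\alpha)/4}<1$, and take $k=\lfloor\alpha L\rfloor$. Then $\rho^k+b^k\eta\le Cd^{-c}$, and Lemma 1 applies. ∎

### A.2 Two layers

In this subsection constants may also depend on $\delta$.

Each $Z_u$ is a linear function of the limits at the children of $u$. By martingale convergence, there is thus a fixed $k$ for which $\mathbf Z=(Z_v)_{v\text{ at depth }k}$ satisfies $\operatorname{mmse}(y\mid\mathbf Z)\le R_{\rm KS}+\delta/4$. The vector $\mathbf Z_L=(Z_{v,L-k})_v$ is a linear function of $x$. By Lemma 3 it is uniformly sub-Gaussian and converges to $\mathbf Z$ in $L^2$, hence in every $L^p$ with $p<\infty$.

*Proof of part (b).* Two-layer networks with a bounded nonconstant activation are dense in $L^2$ of any finite measure on Euclidean space [Hor91]. The function $\operatorname{ReLU}(t)-\operatorname{ReLU}(t-1)$ is such an activation. So there is a fixed two-layer ReLU network $G$ with $\mathbb E(y-G(\mathbf Z))^2\le R_{\rm KS}+\delta/2$. Since $G$ is Lipschitz, $G(\mathbf Z_L)\to G(\mathbf Z)$ in $L^2$. As a function of $x$, $G(\mathbf Z_L)$ is a two-layer network with fixed width, fixed output weights and preactivations of bounded variance. ∎

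*Proof of part (c).* We use the random-feature method, as in [Dan17]. Since $\mathbf Z$ is sub-Gaussian, polynomials are dense in $L^2$ of its law. Hence there is a fixed polynomial $p$ such that $F^*(x)=p(\mathbf Z_L)$ has risk at most $R_{\rm KS}+\delta/2$ for large $L$.

Take an even $P\ge\max(2,\deg p)$, and write $p$ as a linear combination of $P$-th powers of affine forms. By (7) below, each coordinate of $\mathbf Z_L$ has a coefficient vector of bounded norm. Therefore
$$F^*(x)=\sum_{i=1}^{I}c_i\,(u_i\cdot\bar x)^P,$$
with unit vectors $u_i$, and with $I$ and the $c_i$ bounded independently of $d$.

Let $\operatorname{He}_P$ be the probabilists' Hermite polynomial, and put $\zeta=\mathbb E[\operatorname{He}_P(\xi)\operatorname{ReLU}(\xi)]$ for $\xi\sim\mathcal N(0,1)$. Integration by parts gives $\zeta=\operatorname{He}_{P-2}(0)/\sqrt{2\pi}\ne0$. For a unit vector $u$ and a standard Gaussian vector $g$,
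$$\mathbb E_g[\operatorname{He}_P(g\cdot u)\operatorname{ReLU}(g\cdot\bar x)]=\zeta\,\|\bar x\|^{1-P}(u\cdot\bar x)^P .$$
Every input has $\|\bar x\|^2=d+1$. Thus $F^*(x)=\mathbb E_g[A(g)\operatorname{ReLU}(g\cdot\bar x)]$ for a function $A$ with $\mathbb EA^4\le d^{O(1)}$.

Set $a_j^*=A(g_j)/n$. Both $\|a^*\|^2$ and $\|\operatorname{NN}(\cdot;a^*)-F^*\|_{L^2}^2$ have expectation at most $d^{O(1)}/n$. Take $n$ to be a large enough power of $d$. By Markov's inequality, with probability at least $1-\delta$,
$$\|a^*\|\le1,\qquad R(\operatorname{NN}(\cdot;a^*))\le R_{\rm KS}+3\delta/4,\qquad \sum_j\|g_j\|^2\le d^{O(1)}.$$
On this event, the stochastic gradients on the unit ball have norm at most some $K=d^{O(1)}$. The loss is convex in $a$. So $T$ steps of projected SGD with step size $1/(K\sqrt T)$ give expected excess risk at most $K/\sqrt T$ relative to the best point of the ball [SB14, Chapter 14]. Take $T=\lceil(4K/\delta)^2\rceil$. ∎

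### A.3 Logarithmic depth

*Proof of part (d).* Let $p_u$ be the likelihood of the leaves below $u$, as a function of $X_u$, normalized to sum to one. At a leaf it is the one-hot feature. At other vertices, with children $u1,\dots,ub$,
$$p_u(a)\propto\prod_{i=1}^b(Mp_{ui})(a).$$
Since $M$ is positive, this update is smooth near the product of simplices. Likewise $\mathbb E[y\mid x]$ is a fixed smooth function of the $N$ root vectors. Extend both maps to smooth compactly supported, hence Lipschitz, functions.

Replace each coordinate of each map by the $m$-term approximation of Lemma 4, on a ball that contains a fixed neighbourhood of the true arguments. Each level multiplies the existing error by at most a constant and adds $Cm^{-1/3}$. For a suitable $m=d^{O(1)}$, all arguments stay in the ball and the final error is at most $C^{L+1}m^{-1/3}\le d^{-1/2}$. The risk is then at most $\operatorname{mmse}(y\mid x)+1/d\le R_{\rm Bayes}+1/d$.

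Merging consecutive linear maps gives a network of depth $L+2$. Its first preactivations are bounded by a constant. Each later matrix has entries of size $O(1/m)$, with $O(m)$ nonzero entries in each row and column, so its operator norm is $O(1)$. Consecutive hidden widths have bounded ratio. The output row has norm $O(m^{-1/2})$ and reads $m$ units. Thus (1) holds with a constant $B_0$. ∎

## B Technical Lemmas

Both lemmas are standard. The first goes back to [KS66], and the second follows the method of [Bar93].

**Lemma 3.** *Let $\mathcal F_t$ be generated by $X_v$ and the first $t$ levels below $v$. Under Assumption 1 there is $\gamma\in(0,1)$ such that:*

*(i) The $Z_{v,t}$ are uniformly sub-Gaussian and converge to a limit $Z_v$, with $\|Z_v-Z_{v,t}\|_{L^2}\le C\gamma^t$.*

*(ii) For every unit $\chi\in V_-$ and $0\le t\le h$, we have $\big\|\mathbb E[b^{h/2}\nu_{v,h}\cdot\chi\mid\mathcal F_t]\big\|_{L^2}\le C\gamma^{h-t}$.*

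*Proof.* By the spectral radius formula, there is $\gamma\in(0,1)$ with
$$\|M^{-t}|_{V_+}\|\le C\gamma^tb^{t/2},\qquad\|M^t|_{V_-}\|\le C\gamma^tb^{-t/2}.\tag{7}$$
Given $\mathcal F_{t-1}$, the variable $\nu_{v,t}\cdot\varphi-\nu_{v,t-1}\cdot M\varphi$ is an average of $b^t$ independent centered terms bounded by $2\|\varphi\|$. By Hoeffding's lemma it is sub-Gaussian with variance proxy $Cb^{-t}\|\varphi\|^2$.

Take $\varphi=M^{-t}\psi$ with $\psi\in V_+$ a unit vector. Then $Z_{v,t}(\psi)$ is a martingale whose $t$-th increment has variance proxy $C\gamma^{2t}$. This proves (i).

Take $\varphi=b^{h/2}M^{h-t}\chi$. The conditional expectation in (ii) is then a martingale in $t$. Its initial value is at most $C\gamma^h$ in absolute value, and its $t$-th increment has variance at most $C\gamma^{2(h-t)}$. Summing the variances proves (ii). ∎

**Lemma 4.** *Let $\Psi$ be smooth and compactly supported on $\mathbb R^r$, and fix a ball. There is $C$ such that, for every $m$, $\Psi$ is uniformly within $Cm^{-1/3}$ on the ball of a function*
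$$\frac1m\sum_{j=1}^m a_j\operatorname{ReLU}(w_j\cdot z+\beta_j),\qquad |a_j|,\ \|w_j\|,\ |\beta_j|\le C.$$

*Proof.* Let the ball lie in $\{\|z\|\le A\}$. Fourier inversion writes $\Psi$ as an integral of functions $g(w\cdot z)$, with $\|w\|=1$ and $g(t)=\cos(\xi t+\theta)$, against a weight that decays rapidly in $\xi$. For $|t|\le A$,
$$g(t)=g(-A)+g'(-A)\operatorname{ReLU}(t+A)+\int_{-A}^Ag''(\beta)\operatorname{ReLU}(t-\beta)\,d\beta .$$
Constants are units with $w=0$. So on the ball, $\Psi(z)=\mathbb E[a\operatorname{ReLU}(w\cdot z+\beta)]$ for a bounded random triple $(a,w,\beta)$. Sample $m$ copies and apply Hoeffding's inequality on a $1/m$-net. All the functions involved are uniformly Lipschitz, so some sample has uniform error at most $C\sqrt{\log(2m)/m}$. ∎

## C Proof of Theorem 3

We may assume $\kappa>0$. Fix a linear statistic $w\cdot x$. For a vertex $u$, let $\psi_u(a)$ be the conditional mean, given $X_u=a$, of the part of $w\cdot x$ in the subtree of $u$. Then $\psi_u=\sum_iM_{u,i}\psi_{ui}$. By Assumption 2 and Cauchy–Schwarz, $|\psi_u|^2\le\kappa\sum_i|\psi_{ui}|^2$. Hence
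$$\sum_{u\text{ at depth }t}|\psi_u|^2\le C\kappa^{L-t}\|w\|^2.\tag{8}$$

Start two processes $X,X'$ from independent roots $s,s'$. Where they agree, give them the same children. Elsewhere, draw their children independently. The input $x'$ is then independent of $s$.

Along a fixed path, the two processes are independent Markov chains until they meet. After $t_0$ steps, the laws $p,p'$ of two such chains from any starting symbols satisfy $\|p-p'\|\le C\kappa^{t_0/2}$. Since $\|p\|^2\ge1/q$, we have $p\cdot p'\ge1/(2q)$ for a large enough constant $t_0$. The chains thus meet with at least this probability in each stretch of $t_0$ steps. So there is $\rho<1$ with $\mathbb P(X_u\ne X'_u)\le C\rho^t$ for $u$ at depth $t$.

The sequence
$$D_t=\sum_{u\text{ at depth }t}\big(\psi_u(X_u)-\psi_u(X'_u)\big)$$
is a martingale, with $D_L=w\cdot(x-x')$ and $D_0^2\le C\kappa^L\|w\|^2$. Given both processes down to depth $t$, the increment $D_{t+1}-D_t$ is a sum over $u$ of independent centered terms. The term of $u$ vanishes if $X_u=X_u'$, and its square is at most $C\sum_i|\psi_{ui}|^2$. By (8),
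$$\mathbb E\big(w\cdot(x-x')\big)^2\le C\sum_{t=0}^L\rho^t\kappa^{L-t}\|w\|^2\le Cd^{-2c}\|w\|^2 .$$
The coupling does not depend on $w$. Summing over the rows of $W$ gives $\mathbb E\|W(x-x')\|\le Cd^{-c}\|W\|_F$. Step 5 of Lemma 1, with constant $\omega$, gives the bound on the risk. For the depth bound, take $W=B^{\ell-1}W_1/\sqrt{n_1}$, so that $\|W\|_F\le B^\ell$. ∎

## D Proof of Theorem 2

A function has *degree* at most $D$ if it is a sum of functions of at most $D$ symbols each. We use the following result.

**Theorem 4 ([HM25, Theorem 1.5]).** *Let $M$ be ergodic with $b\lambda^2<1$, and let the root of a $b$-ary tree have law $\pi$. There is $c_0>0$ such that every function $P$ of the symbols at depth $t$, of degree at most $e^{c_0t}$, satisfies $\operatorname{Var}\mathbb E[P\mid X_{\rm root}]\le e^{-c_0t}\operatorname{Var}P$.*

For $N$ trees, apply this to $\mathbb E[P\mid s_{-i},\text{tree }i]$ for each $i$ and each value of the other roots $s_{-i}$. The Efron–Stein inequality then gives $\operatorname{Var}\mathbb E[P\mid s]\le Ne^{-c_0t}\operatorname{Var}P$. Hence
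$$\mathbb E(y-P)^2\ge(1-Ne^{-c_0t})\operatorname{Var}(y).\tag{9}$$

Let $\tilde F$ be the conditional expectation of $F(x)$ given the symbols at depth $L-1$. By the Markov property and Jensen's inequality, $R(F)\ge\mathbb E(y-\tilde F)^2$. We show that $\tilde F$ is close to a function of low degree.

**Reduction to products.** Put $A=\|w_j\|_1$. By reflection, the function $t\mapsto\sigma(t+\beta_j)$ on $[-A,A]$ extends to a 1-Lipschitz function of period $4A$. By Parseval's identity for its derivative and Cauchy–Schwarz, the moduli of its nonconstant Fourier coefficients sum to at most $2A$.

Put $S=\sum_j|a_j|\|w_j\|_1$. Up to a constant, $F$ is therefore a combination, of total weight at most $2S$, of products
$$\prod_{\text{leaves }v}\theta_v(X_v),\qquad \theta_v:[q]\to\{z\in\mathbb C:|z|=1\}.$$
Conditioning turns such a product into $\Pi=\prod_v(M\theta_v)(X_{\operatorname{parent}(v)})$.

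**Approximating one product.** Fix an integer $D\geq1$, and put $r_v=\max_{a,a'}|\theta_v(a)-\theta_v(a')|^2$. We have
$$|(M\theta_v)(a)|^2=1-\tfrac12\sum_{a',a''}M(a,a')M(a,a'')|\theta_v(a')-\theta_v(a'')|^2\le1-\varepsilon^2r_v .$$
If $\sum_vr_v>D$, then $|\Pi|\le e^{-\varepsilon^2D/2}$, and we approximate $\Pi$ by zero.

Otherwise at most $4D$ leaves have $r_v>1/4$. We keep their factors, whose product has modulus at most 1 and degree at most $4D$. Every other factor $M\theta_v$ is within $\sqrt{r_v}\le1/2$ of $\theta_v(1)$. It thus has a logarithm that is within $2\sqrt{r_v}$ of a constant and has nonpositive real part. The product of these factors is $z_0e^{Y}$, where $|z_0|\le1$ and $Y$ is the centered sum of the logarithms.

The real and imaginary parts of $Y$ are linear statistics of depth $L-1$, with squared coefficient norm at most $CD$. Expose the trees level by level. Assumption 2 holds here, so (8) and Hoeffding's lemma show that both parts are sub-Gaussian with variance proxy $CD$. Therefore
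$$\|Y^j/j!\|_{L^2}\le(C\sqrt{D/j})^j\le2^{-j}\qquad\text{for } j\ge C_1D,$$
where $C_1\geq1$ is a large integer constant. Truncating the series of $e^Y$ at order $C_1D$ costs at most $2^{-D}$ in $L^2$.

**Conclusion.** In both cases, $\Pi$ is within $e^{-c_1D}$ in $L^2$ of a function of degree at most $(C_1+4)D$, for a constant $c_1>0$. Summing and taking real parts gives a function $P$ of that degree with $\|\tilde F-P\|_{L^2}\le2Se^{-c_1D}$.

Choose $D=\lceil d^{2c}\rceil$, with $c$ small enough that (9) applies at depth $L-1$ for large $L$ and has error $O(d^{-c})$. If $S\le\exp(d^c)$, then $\|\tilde F-P\|_{L^2}\le Cd^{-c}$. The triangle inequality and (9) give $R(F)\ge\operatorname{Var}(y)-Cd^{-c}$. Enlarging $C$ covers the finitely many remaining values of $L$. ∎
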